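# The Exchange Rate Between Universal Adversarial Directions and Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal adversarial perturbation (UAP) adds one vector to every input. A universal adversarial direction (UAD), introduced by Choi and Farnia to improve transferability, fixes a line and lets the magnitude depend on the input. We determine how much this freedom is worth in the exact max-min game. Take any data distribution on $\mathbb R^d$, any bounded loss, and any class of classifiers closed under input shifts. Every UAD strategy is then matched, up to an arbitrarily small constant, by a randomized UAP whose Euclidean budget is $O(d^{1/6})$ times larger. Gaussian smoothing gives only $O(\sqrt d)$, and the exponent $1/6$ is optimal. More generally, for fixed ranks $r>s$, the exchange rate between rank-$r$ and rank-$s$ attacks is $\Theta(d^{m/(2m+4)})$, where $m=r-s$. We find the corresponding exponent in every $\ell_p$ norm, and we determine the Euclidean rate for all $0\le s<r\le d$ up to logarithmic factors. The same rates govern defenses: robustness to UAPs can be converted into robustness to all UADs at once, at a radius smaller by a factor $O(d^{1/6})$.

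## 1 Introduction

Classifiers can be fooled by small changes tailored to each input [1], and often by a single change shared across inputs [2]. A shared attack is most useful when it also transfers to classifiers that the attacker has not seen. Bose et al. [3] model transferability as a max-min game, in which the attacker commits to a strategy and the best classifier in a given class responds.

Choi and Farnia [4] apply this game to universal attacks. They observe that a fixed UAP is worthless against a class closed under input shifts, because the classifier can subtract it. They therefore propose UADs and, more generally, attacks confined to a shared low-dimensional subspace. They establish equilibria for a quadratic approximation of the UAD game, under convexity and spectral assumptions, and report improved transfer in experiments. Their theory does not compare the values of the two games when both attackers may randomize. This leaves a basic question:

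*How much more transferable can a universal direction be than a universal perturbation, and what is each further direction worth?*

We measure the advantage by an *exchange rate*: the factor by which the weaker attacker's budget must grow to match the stronger attacker on every learning problem. Two answers are plausible. A UAD has only one free scalar per input, which suggests a constant. On the other hand, hiding an arbitrary unit vector in Gaussian noise requires noise of norm $\sqrt d$.

The correct answer is $d^{1/6}$. Round the UAD magnitude to one of $n$ levels, and add up about $n$ independent directions with random magnitudes. For any given input, one of these decoys is likely to be the right attack, and the others act as independent noise. The decoys cost a factor $\sqrt n$, and hiding the rounding error costs $\sqrt d/n$. The costs balance at $n=d^{1/3}$. A simple image task shows that no method does better.

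Our contributions are:

- A simulation of every UAD strategy by a randomized UAP at price $O(d^{1/6})$, with no smoothness or distributional assumption.
- A matching lower bound, witnessed by a ReLU network of size $O(d)$.
- The optimal exponent between any two fixed ranks in every $\ell_p$ norm. It depends on the ranks only through their difference.
- A single formula for the Euclidean exchange rate between all ranks, up to logarithmic factors.
- A proof that UADs have at most a constant advantage whenever their game, played against randomized classifiers, has a pure equilibrium direction.

### 1.1 Related Work

The closest work is [4], from which we take the attack model and the shift assumption. Minimax theorems for unrestricted attacks appear in [3, 5], and universal adversarial training in [6].

Fawzi, Moosavi-Dezfooli and Frossard [7] show that restricting an attack to a random $s$-dimensional subspace costs about $\sqrt{d/s}$, for a fixed classifier with small boundary curvature. Bounds for universal and low-dimensional attacks under geometric assumptions appear in [8, 9], and [10] studies the dependence on the subspace dimension experimentally. These works concern a given classifier. We compare game values, so the classifier may respond to the attack strategy.

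The best previous general comparison we know follows from randomized smoothing [11, 12] and gives an exchange rate $O(\sqrt d)$. Known limits on smoothing [13] concern noise that hides every vector in a ball. Our noise only has to hide attacks along a typical subspace drawn from the opponent's strategy.

Hiding one draw among similar ones is the idea behind the privacy blanket and clone arguments in differential privacy [14, 15]. Lemma 1 is a standard soft-covering computation from channel simulation; see [16]. Our separating example uses a one-pixel attack [17], and our minimax step uses Fan's theorem [18], as does [3].

## 2 Preliminaries

Let $Z=(X,Y)$ have law $P$, where $X\in\mathbb R^d$, $d\ge3$, and $Y$ takes values in a standard Borel space. We write $\|\cdot\|$ for the $\ell_p$ attack norm, $|\cdot|$ for the Euclidean norm, and $q=\min(p,2)$.

For a classifier $f$ in a class $\mathcal F$, the loss $\ell_f(x,y)=\ell(f(x),y)$ is a Borel function with values in $[0,1]$. As in [4, Theorem 1], the class is *shift-closed*: $f(\cdot+b)\in\mathcal F$ whenever $f\in\mathcal F$ and $b\in\mathbb R^d$. Examples include fully connected networks with biases and the class of all classifiers.

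An *ensemble* $\pi$ is a randomized classifier that draws $f$ from a finite list in $\mathcal F$, draws a bias $b$, and applies $f(\cdot+b)$. Its expected loss is $\ell_\pi$. For the 0–1 loss, the plurality vote of $\pi$ is a deterministic classifier with loss at most $2\ell_\pi$ everywhere.

We fix a tolerance $\alpha\in(0,1/4]$. The letter $g$ denotes a standard Gaussian vector, and $\operatorname{TV}$ denotes total variation distance between laws. We often use

$$\operatorname{TV}(e+\sigma g,\ \sigma g)\le |e|/(2\sigma)\qquad(e\in\mathbb R^d).\tag{1}$$

Suprema of Borel functions are integrated with respect to completed measures.

## 3 Rank-Constrained Adversarial Example Games

**Definition 1.** For $1\le r\le d$, a *rank-$r$ attack of budget $\epsilon$* consists of a random subspace $V$ of dimension at most $r$, independent of $Z$, and a random vector $v\in V$ with $\|v\|\le\epsilon$. The vector may depend on both $Z$ and $V$. A *rank-$0$ attack* is a random vector $v$, independent of $Z$, with $\|v\|\le\epsilon$.

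The rank counts the scalars that may be chosen after seeing the input. Ranks $0$, $1$ and $d$ describe mixed UAP strategies, mixed UAD strategies and unrestricted attacks. The subspace, or the UAP, can be drawn once and used for all inputs.

The value of an attack and the value of the transfer game are

$$\operatorname{val}(v)=\inf_{f\in\mathcal F}\mathbb E\,\ell_f(X+v,Y),\qquad T_r(\epsilon)=\sup_v\operatorname{val}(v),$$

where the supremum is over rank-$r$ attacks of budget $\epsilon$. When the defender moves first, the corresponding quantities are

$$R_r(\pi,\epsilon)=\sup_{\dim V\le r}\mathbb E\sup_{v\in V,\ \|v\|\le\epsilon}\ell_\pi(X+v,Y),\qquad M_r(\epsilon)=\inf_\pi R_r(\pi,\epsilon),$$

with $R_0(\pi,\epsilon)=\sup_{\|v\|\le\epsilon}\mathbb E\,\ell_\pi(X+v,Y)$. Conditioning on $V$, or on $v$ when $r=0$, gives $T_r\le M_r$.

**Definition 2.** For $0\le s<r\le d$, the *exchange rate* $\Lambda_p(r,s)$ is the infimum of all $L\ge1$ such that

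$$T_r(\epsilon)\le T_s(L\epsilon)+\alpha$$

for every distribution, loss, shift-closed class and budget $\epsilon$.

Throughout, $m=r-s$.

**Theorem 1.** *Fix $0\le s<r$ and $1\le p<\infty$. With constants depending only on $r,p,\alpha$,*

$$\Lambda_p(r,s)=\Theta\!\left(d^{\frac{m}{q(m+q)}}\right).$$

*For $p=\infty$ the same bounds hold with an extra factor $\sqrt{\log d}$ in the upper bound. These statements remain true if $T$ is replaced by $M$ in Definition 2.*

*Proof.* Proposition 1 and Theorem 2 give the upper bounds. Theorem 3 gives the lower bounds. ∎

The rate between UADs and UAPs is therefore $\Theta(d^{1/6})$ in $\ell_2$ and $\Theta(\sqrt d)$ in $\ell_1$. The same rates separate any two consecutive fixed ranks.

## 4 A Decoy-based Approach to Simulating Attacks

We prove the upper bound through a statement that involves no classifier.

**Definition 3.** Rank $s$ *simulates* rank $r$ at price $L$ if there is a $\sigma>0$ with the following property. For every $P$ and every rank-$r$ attack $v$ of budget $1$, there are a rank-$s$ attack $w$ of budget $L$ and a random vector $\eta$ such that

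$$\operatorname{TV}\big((Z,w),\ (Z,v+\eta+\sigma g)\big)\le\alpha,\tag{2}$$

where $(Z,v)$, $\eta$ and $g$ are independent.

Independent noise cannot help a shift-closed class, since the classifier could have added that noise itself. So the assumption that makes a fixed UAP worthless also makes randomized UAPs effective.

**Proposition 1.** *If rank $s$ simulates rank $r$ at price $L$, then for every distribution, loss, shift-closed class and budget,*

$$T_r(\epsilon)\le M_r(\epsilon)\le T_s(L\epsilon)+\alpha\le M_s(L\epsilon)+\alpha.$$

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *For $p<\infty$, rank $s$ simulates rank $r$ at price $Cd^{m/(q(m+q))}$. For $p=\infty$ the price has an extra factor $\sqrt{\log d}$. The constant depends only on $r,p,\alpha$, and only on $\alpha$ when $p=2$. The law of the simulating subspace, or of the UAP when $s=0$, depends on the original attack only through the law of $V$.*

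*Proof.* See Appendix A.2. ∎

For Euclidean UADs the construction is Algorithm 1. It needs neither the data nor the rule that chooses the magnitudes.

> **Algorithm 1: From a UAD strategy to a UAP**
>
> **Input:** a sampler for unit directions, budget $\epsilon$, tolerance $\alpha$.
>
> 1. Set $N=\lceil16d^{1/3}/\alpha^2\rceil$ and $\sigma=6\epsilon d^{-1/3}/\alpha$.
> 2. Independently draw directions $\delta_1,\dots,\delta_N$, magnitudes $\tau_1,\dots,\tau_N$ uniform on $[-\epsilon,\epsilon]$, and $g\sim N(0,I_d)$.
> 3. Set $w=\sum_i\tau_i\delta_i+\sigma g$.
>
> **Output:** $w$ if $|w|\le Cd^{1/6}\epsilon$, and $0$ otherwise.

Proposition 1 also gives a defense. Suppose some classifier has risk at most $a$ under every UAP of Euclidean norm at most $Cd^{1/6}\epsilon$. Then a single ensemble has risk at most $a+2\alpha$ under every UAD of budget $\epsilon$, even when the direction and the magnitudes are optimized against that ensemble.

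## 5 A Matching Separation

Consider an image with $r$ channels. Its left half has one random colour. Its right half is black, except possibly for one pixel of that colour, and the label says whether this pixel is present. A rank-$r$ attacker can choose a random pixel in advance and paint it when the label is negative. An attacker of lower rank must guess $m$ coordinates of the colour, or blur a large part of the image.

**Theorem 3.** *Fix $0\le s<r$, $1\le p\le\infty$ and $\gamma>0$. There is a $c>0$ such that, for every $d\ge2r$, some binary task with the 0–1 loss and some budget $\epsilon>0$ satisfy the following.*

- *A rank-$r$ attack of budget $\epsilon$ forces every classifier to have error $1/2$.*
- *A thresholded ReLU network $f$ with $O(d)$ units has $R_s\big(f,\ c\,d^{m/(q(m+q))}\epsilon\big)\le\gamma$.*

*Proof.* See Appendix A.3. ∎

Taking $\gamma=1/8$ and any shift-closed class containing $f$ gives the lower bounds in Theorem 1.

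## 6 Attacks of Growing Rank

When the ranks grow with $d$, the rounding error can be spread over many coordinates and becomes cheaper to hide. This changes the base of the power, while the exponent stays the same.

**Theorem 4.** *Let $0\le s<r\le d$ and*

$$\Gamma=1+\frac{d\,(r-s)}{r\,(s+1)}.$$

*There are an absolute constant $c>0$ and a constant $C$ depending only on $\alpha$ such that*

$$\frac{c}{(\log d)^{3/2}}\ \Gamma^{\frac m{2m+4}}\ \le\ \Lambda_2(r,s)\ \le\ C\log d\cdot\Gamma^{\frac m{2m+4}}.$$

*The upper bound is achieved by a simulation.*

*Proof.* See Appendices A.4 and A.5. ∎

Up to logarithmic factors, this has three consequences.

- The $r$-th direction is worth a factor $(1+d/r^2)^{1/6}$, so a single extra direction stops mattering at $r\approx\sqrt d$.
- Rank $\lceil\log d\rceil$ can already be as far from UAPs as unrestricted attacks are.
- For $r=d$ and $1\le s\le d/2$, the rate is $\sqrt{d/s}$. This is a counterpart of the law in [7] for game values, with no curvature assumption.

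## 7 Pure Equilibria and Smooth Losses

Choi and Farnia consider pure directions, directions drawn from a fixed low-dimensional space, and smooth losses. Each condition removes the dependence on $d$ in the exact game.

**Proposition 2.** *The following hold, with $C$ depending only on $\alpha$.*

1. *For every $p$,*
$$\sup_{\|\delta\|=1}\ \inf_\pi\ \mathbb E\sup_{|\tau|\le\epsilon}\ell_\pi(X+\tau\delta,Y)\le T_0\big(\epsilon/(2\alpha)\big)+\alpha.\tag{3}$$
2. *If $p=2$ and a rank-$1$ attack $v$ of budget $\epsilon$ draws its direction from a fixed $k$-dimensional space, then $\operatorname{val}(v)\le T_0(Ck^{1/6}\epsilon)+\alpha$.*
3. *If $p=2$ and every $\ell_f(\cdot,y)$ has a $\beta$-Lipschitz gradient, then $T_1(\epsilon)\le T_0\big(C(1+\beta\epsilon^2)^{1/4}\epsilon\big)+\alpha$.*

*Proof.* See Appendix A.6. ∎

The left side of (3) is the UAD game of [4] with ensembles allowed. Suppose it has a Nash equilibrium with a pure direction. The defender's equilibrium strategy then holds every rank-$1$ attack to that value, so $T_1(\epsilon)\le T_0(\epsilon/(2\alpha))+\alpha$. An advantage that grows with the dimension is thus possible only when no pure equilibrium direction exists. This is consistent with the experiments in [4], which use deterministic UAPs and fixed target networks.

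## 8 Conclusion

Letting a universal attack choose its magnitude for each input is worth a factor $\Theta(d^{1/6})$ in Euclidean budget, and the exchange rate between any two ranks follows a related power law. The upper bounds apply to every distribution and every shift-closed class. The lower bounds are worst-case statements, and we make no claim about the size of the gap on natural images. The logarithmic factors for $\ell_\infty$ and for growing ranks remain open, as does the optimal dependence on $\alpha$.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Only the middle inequality needs proof. Rescale so that $\epsilon=1$, and put $\ell_f^\sigma(x,y)=\mathbb E\,\ell_f(x+\sigma g,y)$. Let $v$ be a rank-$r$ attack and $w$ its simulation. For each $f\in\mathcal F$,

$$\mathbb E\,\ell_f(X+w,Y)+\alpha\ \ge\ \mathbb E\,\ell_f^\sigma(X+v+\eta,Y)\ \ge\ \inf_{f'\in\mathcal F}\mathbb E\,\ell_{f'}^\sigma(X+v,Y).$$

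The first step is (2). The second conditions on $\eta$ and uses shift-closure. Hence

$$T^\sigma:=\sup_v\inf_f\mathbb E\,\ell^\sigma_f(X+v,Y)\le T_s(L)+\alpha.$$

It remains to show $M_r(1)\le T^\sigma$. Fix $t>0$. The unit balls of $r$-dimensional subspaces form a totally bounded family in Hausdorff distance. So there are finitely many subspaces $V_i$, and finite subsets $\Delta_i$ of their unit balls, such that the unit ball of every $V$ lies within Euclidean distance $t\sigma$ of some $\Delta_i$.

Let $\mathcal A$ consist of all probability vectors $(\lambda_i)$ together with nonnegative functions $\gamma_{i,a}\in L^2(P)$, $a\in\Delta_i$, satisfying $\sum_a\gamma_{i,a}=\lambda_i$ almost surely. This set is convex and weakly compact. Each element defines a rank-$r$ attack: draw $V_i$ with probability $\lambda_i$, then choose $a$ with probability $\gamma_{i,a}(Z)/\lambda_i$.

Let $\mathcal C$ be the set of finite convex combinations of the functions $\ell_f^\sigma$. Each is the loss $\ell_\pi$ of an ensemble. The payoff

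$$\sum_{i,a}\mathbb E\big[\gamma_{i,a}(Z)\,\ell_\pi(X+a,Y)\big]$$

is affine in each argument and weakly continuous on $\mathcal A$.

Fan's theorem [18] allows the maximum and infimum to be exchanged when the maximizing set is compact and convex, the other set is convex, and the payoff is concave-convex and upper semicontinuous in the maximizing variable. Thus some $\ell_\pi\in\mathcal C$ satisfies

$$\mathbb E\max_{a\in\Delta_i}\ell_\pi(X+a,Y)\le T^\sigma+t\qquad\text{for every }i.$$

By (1), $\ell_\pi$ is $1/\sigma$-Lipschitz in $x$, so $R_r(\pi,1)\le T^\sigma+2t$. Let $t\to0$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *Suppose a randomized test accepts a draw from a law $\mu$ with probability $\kappa>0$ and attaches a mark to each accepted draw. Let $Q$ be the law of an accepted draw with its mark. Test $N$ independent draws independently, and select $I$ uniformly among the accepted indices, if there are any.*

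*The outcome is within total variation $1/(2\sqrt{\kappa N})$ of the following ideal experiment: $I$ is uniform on $[N]$, the $I$-th marked draw has law $Q$, and the other draws are independent with law $\mu$.*

*Proof.* In the ideal experiment, run the test on the other draws as well. Let $n$ be the number of accepted draws. The ideal law of the draws, results and marks has density $n/(\kappa N)$ with respect to the real law. Given these variables, $I$ is uniform among the accepted indices in both experiments. Since $n$ is binomial in the real experiment, the distance is $\frac12\mathbb E|n/(\kappa N)-1|\le1/(2\sqrt{\kappa N})$. ∎

The next lemma builds one decoy. The attacker's coefficient vector $\theta$ will multiply all the decoys, so its length can be inferred from the perturbation. We therefore need the law of this length to be independent of the input.

**Lemma 2.** *Let $0<h\le1$ and $\kappa=h^m/(4m)$. There is a random $r\times\max(s,1)$ matrix $A$ with $\|A\|_{\rm op}\le1$, whose law is invariant under right multiplication by orthogonal matrices, with the following property. For each $u\in\mathbb R^r$ with $|u|\le1$, a test accepts $A$ with probability exactly $\kappa$ and returns a mark $\theta$ with*

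$$|A\theta-u|\le3h.$$

*Given acceptance, $\rho=|\theta|$ has a law on $[1,2]$ that does not depend on $u$. If $s=0$, then $\theta=1$.*

*Proof.* It suffices to accept with probability at least $\kappa$, since an independent coin can then reduce the probability to $\kappa$.

If $s=0$, take $A$ uniform in the Euclidean unit ball and accept when $|A-(1-h)u|\le h$. This event has probability $h^r$ and implies $|A-u|\le2h$.

If $s\ge1$, take $A=tO$, where $t$ is uniform on $[0,1]$ and $O$ is an independent, uniformly random isometry $\mathbb R^s\to\mathbb R^r$. Let $\hat u=u/|u|$, with $\hat u=e_1$ when $u=0$, and let $a=\max(|u|,h)$. Let $\psi\in[0,\pi/2]$ be the angle between $\hat u$ and the range of $O$. Accept when

$$t\in[a/2,a]\qquad\text{and}\qquad\sin\psi\le h/a.$$

The variable $\sin^2\psi$ has law $\mathrm{Beta}(m/2,s/2)$. This law is stochastically at most $\mathrm{Beta}(m/2,1/2)$, whose density is at least $x^{m/2-1}/\pi$. The acceptance probability is therefore at least

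$$\frac a2\cdot\frac{2(h/a)^m}{\pi m}\ge\kappa.$$

Let $\omega$ be the unit vector in the range of $O$ closest to $\hat u$, and put $\theta=(a/t)O^\top\omega$. Then $A\theta=a\omega$, and

$$|a\omega-u|\le\sqrt2\,a\sin\psi+h\le3h.$$

Given acceptance, $1/\rho=t/a$ is uniform on $[1/2,1]$. ∎

**Construction.** Enlarge $V$ to dimension $r$. Write $v=\Phi u$, where $|u|\le1$ and $\Phi$ is a $d\times r$ matrix, chosen measurably from $V$, with $\|\Phi x\|\le c_0|x|$. For $p=2$ take an isometry, so $c_0=1$. In general John's ellipsoid theorem gives $c_0=\sqrt r$. Set

$$h=(m/d)^{1/(m+q)},\qquad N=\lceil4/(\alpha^2\kappa)\rceil,\qquad\sigma=6c_0h\,d^{1/q-1/p}/\alpha.$$

Draw $N$ copies $\Phi_i$ of $\Phi$, $N$ copies $A_i$ of $A$, and a standard Gaussian $d\times\max(s,1)$ matrix $G$. All are independent of each other and of $Z$. Put

$$B=\sum_{i=1}^N\Phi_iA_i+\sigma G.$$

Given $Z$, draw each $u_i$ independently from the conditional law of $u$ given $Z$ and $\Phi=\Phi_i$. Test $A_i$ against $u_i$ as in Lemma 2, keep $(u_i,\theta_i)$ as the mark, and select $I$ as in Lemma 1.

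If $s\ge1$, set $w=B\theta_I$, or $w=0$ if no decoy is accepted. This vector lies in the range of $B$, which has dimension at most $s$ and is independent of $Z$. If $s=0$, set $w=B$. In that case the tests are used only in the analysis.

**Distribution.** Apply Lemma 1 conditionally on $Z$. Passing to the ideal experiment costs at most $\alpha/4$ in total variation.

The acceptance probability is $\kappa$ for every value of $(Z,\Phi_i,u_i)$. Hence $(Z,\Phi_Iu_I)$ has the law of $(Z,v)$, and we identify the two. By Lemma 2, $\rho=|\theta_I|$ is independent of $(Z,v)$.

Condition on $Z$ and the selected marked decoy. Right invariance of $G$ and of the other $A_j$ lets us replace $\theta_I$ by $\rho e_1$ in their terms. Thus $(Z,w)$ has the law of

$$\big(Z,\ v+e+\rho(S+\sigma g)\big),\qquad S=\sum_{j\ne I}\Phi_jA_je_1,\quad e=\Phi_I(A_I\theta_I-u_I),$$

where $S$, $g$ and $(Z,v,e,\rho)$ are independent. We have

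$$|e|\le d^{1/q-1/p}\|e\|\le\alpha\sigma/2.$$

By (1), deleting $e$ costs at most $\alpha/4$.

The remaining noise $\eta_0=\rho(S+\sigma g)$ is independent of $(Z,v)$. Since $\rho\ge1$, it has the law of $\eta+\sigma g'$, where $\eta=\rho S+\sigma\sqrt{\rho^2-1}\,g$ and $g'$ is an independent standard Gaussian vector. So (2) holds with $\alpha/2$ in place of $\alpha$.

**Budget.** The summands of $S$ are independent and symmetric, with norm at most $c_0$. For $p<\infty$, Khintchine's inequality gives $\mathbb E\|S\|\le C_pc_0N^{1/q}$, and $\mathbb E\|g\|\le C_pd^{1/p}$. For $p=\infty$, the subgaussian maximal inequality gives both bounds with $C_p=O(\sqrt{\log d})$. Our choice of $h$ gives

$$h\,d^{1/q}=(m/h^m)^{1/q}=m^{1/(m+q)}d^{m/(q(m+q))}\le2d^{m/(q(m+q))}.$$

Therefore $\mathbb E\|v+\eta_0\|\le L_0:=C(\alpha)C_pc_0\,d^{m/(q(m+q))}$.

Let $L=2L_0/\alpha$, and replace $w$ by $0$ when $\|w\|>L$. The result is a rank-$s$ attack of budget $L$. Applying the same truncation to $v+\eta_0$ does not increase the distance between the two laws. By Markov's inequality, it changes $v+\eta_0$ with probability at most $\alpha/2$. This proves (2). ∎

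### A.3 Proof of Theorem 3

**The task.** First let $p\le2$. Put $D=\lfloor d/(2r)\rfloor$. Group the coordinates into $D$ left pixels and $D$ right pixels, each in $\mathbb R^r$, and set any remaining coordinates to zero.

Draw $U$ uniformly from $[1/2,1]^r$, $I$ uniformly from $[D]$, and $Y$ uniformly from $\{0,1\}$, independently. Every left pixel of $X$ equals $U$. Right pixel $I$ equals $YU$, and the other right pixels are zero.

**The attack.** Draw an independent uniform $J\in[D]$, and let $V$ be the coordinate space of right pixel $J$. Add $(1-Y)U$ to that pixel. This is a rank-$r$ attack of budget $\epsilon=r$. The perturbed input is independent of $Y$, so every classifier has error $1/2$.

**The classifier.** Let $\bar x$ be the mean of the left pixels and $x_j$ the $j$-th right pixel. Set

$$h=\tfrac1{12}D^{-1/(m+p)},\qquad f(x)=\mathbf 1\Big\{\min_j\|x_j-\bar x\|_\infty\le2h\Big\}.$$

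This is a thresholded ReLU network with $O(d)$ units.

Consider the budget $b=c_1D^{m/(p(m+p))}$, where $c_1\le1/12$. Let $\Delta$ be the set of available perturbations. It is the radius-$b$ ball of a subspace of dimension at most $s$, or a single vector if $s=0$. By Hölder's inequality, each $\delta\in\Delta$ moves $\bar x$ by at most $bD^{-1/p}\le h$ in $\ell_\infty$.

Put $a_j=\sup_{\delta\in\Delta}\|\delta_j\|_\infty$. We claim that

$$\sum_ja_j^p\le(rb)^p.\tag{4}$$

This is immediate for $s=0$. For $s\ge1$, Auerbach's lemma provides a basis of unit vectors $z^{(k)}$ in which every element of $\Delta$ has coefficients of absolute value at most $b$. Then $a_j\le b\sum_k\|z_j^{(k)}\|_\infty$, and the triangle inequality gives (4).

If $Y=1$, an error requires $a_I>h$. By (4), this has probability at most $(rb)^p/(Dh^p)=(12rc_1)^p$.

If $Y=0$, an error requires $\|\delta_j-U\|_\infty\le3h\le1/4$ for some $j$ and some $\delta\in\Delta$. This forces $a_j\ge1/4$, which holds for at most $(4rb)^p$ indices. For each such index, the set $\{\delta_j:\delta\in\Delta\}$ lies in an affine subspace of $\mathbb R^r$ of codimension $m$. The probability that $U$ lies within $3h$ of that subspace is at most $C_rh^m$. The error probability is thus at most

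$$C_r(4rb)^ph^m\le C_r(4rc_1)^p.$$

A sufficiently small $c_1$ gives $R_s(f,b)\le\gamma$.

**The case $p>2$.** Apply an orthogonal matrix whose entries have absolute value at most $\sqrt{2/d}$, such as the discrete cosine transform, to the construction for $p=2$. The attack now has $\ell_p$ norm at most $\epsilon=\sqrt2\,r\,d^{1/p-1/2}$. Every perturbation of $\ell_p$ norm at most $L\epsilon$ has Euclidean norm at most $\sqrt2\,rL$. The Euclidean bound therefore applies whenever $L\le c\,d^{m/(2m+4)}$. ∎

### A.4 Proof of Theorem 4: Upper Bound

Let $s_0\ge16$ be a sufficiently large constant depending on $\alpha$. Since $\Gamma\ge d/(s+1)^2$, Theorem 2 covers $s<s_0$. Assume from now on that $s\ge s_0$.

We modify Appendix A.2 so that the rounding error is exactly Gaussian inside $V$, and we leave a matching gap in the covariance of the background noise. Set

$$h=\begin{cases}\Gamma^{-1/(m+2)},&m<\log d,\\1,&m\ge\log d,\end{cases}\qquad\sigma=8h\sqrt{\frac m{rs}},\qquad a_0=\min(1,\alpha\sigma/4).$$

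Write $v=\Phi u$ with $\Phi$ an isometry. Moving $u$ by at most $a_0$, we may assume $a:=|u|\ge a_0$. By (1), this changes the law of $(Z,v+\eta+\sigma g)$ by at most $\alpha/8$.

**Decoys.** Independently draw $b$ with $\log b$ uniform on $[\log(a_0/2),0]$, a vector $\xi\sim N(0,I_r)$, and a uniform isometry $O:\mathbb R^s\to\mathbb R^r$. Put

$$t=|be_1+\sigma\xi|,\qquad A=tO.$$

Let $\psi$ be the angle between $u$ and the range of $O$. Accept when

$$b\in[a/2,a]\qquad\text{and}\qquad\tan\psi\le2h\sqrt{m/s}.$$

The acceptance probability $\kappa$ does not depend on $u$.

To bound $\kappa$, write $\tan^2\psi$ as a ratio $\chi_m^2/\chi_s^2$ of independent variables. Rescaling the Gaussian density gives

$$\Pr(\chi_m^2\le2mh^2)\ge h^m\Pr(\chi_m^2\le2m)\ge h^m/2.$$

Chebyshev's inequality gives $\Pr(\chi_s^2\ge s/2)\ge1/2$. Since $\log(2/a_0)=O_\alpha(\log d)$, we obtain

$$N:=\lceil4/(\alpha^2\kappa)\rceil=O_\alpha(h^{-m}\log d).$$

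**The accepted decoy.** Given acceptance, $\rho=a/b$ is log-uniform on $[1,2]$ for every $u$, and $\xi$ is still an independent standard Gaussian vector.

Write $\xi=(\xi_1,\xi')$. For $s_0$ large enough, the event

$$\mathcal G=\{|\xi_1|\le\sqrt s/8,\ \ |\xi'|\ge\sqrt r/2\}$$

has probability at least $1-\alpha/16$. Let $\varphi$ be the angle between $be_1+\sigma\xi$ and $e_1$. Since $\sqrt s/8\le1/\sigma$, on $\mathcal G$ we have

$$|\cot\varphi|\le\frac{1/\sigma+|\xi_1|}{|\xi'|}\le\frac4{\sigma\sqrt r}=\frac{\sqrt{s/m}}{2h}\le\cot\psi.$$

Hence $\varphi\in[\psi,\pi-\psi]$. Because $s\ge2$, the range of $O$ contains unit vectors at angle $\varphi$ from $u$. Choose $\omega$ uniformly among them and set $\theta=\rho O^\top\omega$, so that $A\theta=\rho t\omega$.

Outside $\mathcal G$, set $\theta=\rho e_1$. For the analysis only, choose $\omega$ uniformly among all unit vectors of $\mathbb R^r$ at angle $\varphi$ from $u$.

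Given acceptance and $(u,b,\xi)$, the law of $O$ is invariant under orthogonal maps fixing $u$. In both cases, therefore, $\omega$ is uniform among all unit vectors at angle $\varphi$ from $u$. The vector $t\omega$ has component $b+\sigma\xi_1$ along $u$, and a uniformly oriented orthogonal component of length $\sigma|\xi'|$. Consequently

$$\rho t\omega=u+\rho\sigma\zeta,\tag{5}$$

where $\zeta\sim N(0,I_r)$ is independent of $(Z,\Phi,u,\rho)$.

**The covariance.** Let $\Pi_i=\Phi_i\Phi_i^\top$, $\lambda=\log(16d/\alpha)$, and

$$K=8\big(N\,\mathbb E\Pi_1+\lambda I_d\big).$$

We use the following form of the matrix Chernoff inequality [19, Theorem 1.1]. If independent positive semidefinite $d\times d$ matrices each have norm at most $1/\lambda$, and their expected sum has norm at most $1$, then their sum has norm above $8$ with probability at most $d(e/8)^{8\lambda}$. Applying it to $8K^{-1/2}\Pi_iK^{-1/2}$ shows that

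$$\Omega=\Big\{\sum_i\Pi_i\preceq K\Big\}$$

has probability at least $1-\alpha/16$.

Let $(\cdot)_+$ denote the positive part of a symmetric matrix. Define

$$H=I_d+\Big(K-\sum_i\Pi_i\Big)_+,\qquad B=\sum_i\Phi_iA_i+\sigma H^{1/2}G.$$

Select $I$ and set $w=B\theta_I$ as before.

Pass to the ideal experiment, at cost $\alpha/4$. Acceptance does not bias the $\Phi_i$, so the bound on $\Pr(\Omega)$ still holds. Replace $A_I\theta_I$ by (5), at cost $\alpha/16$. By right invariance, $w$ now has, jointly with $Z$, the law of

$$v+\rho S+\rho\sigma\big(\Phi_I\zeta+H^{1/2}g\big),\qquad S=\sum_{j\ne I}\Phi_jA_je_1.$$

Here $\zeta$ and $g$ are independent of each other and of all other variables in this expression. Given those variables, on $\Omega$ the vector in parentheses is centred Gaussian with covariance

$$H+\Pi_I=I_d+\Big(K-\sum_{j\ne I}\Pi_j\Big)_+=:H'.$$

The matrix $H'$ depends only on the unselected decoys. At a further cost $\alpha/16$, we may thus replace $w$ by $v+\eta_0$, where

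$$\eta_0=\rho\big(S+\sigma H'^{1/2}g\big)$$

is independent of $(Z,v)$. Since $\rho^2H'\succeq I_d$, this noise has an independent summand $\sigma g'$. The costs, including the initial change of $u$, total $\alpha/2$.

**Budget.** We have $\mathbb Et^2\le1+\sigma^2r$ and $\operatorname{tr}H'\le d+8(Nr+\lambda d)$. Also $\sigma^2d\le128h^2\Gamma$. Hence

$$\mathbb E|\eta_0|^2=O_\alpha\Big(\log d\,\big[h^{-m}(1+\sigma^2r)+h^2\Gamma\big]\Big).$$

If $m<\log d$, then $h^{-m}=h^2\Gamma=\Gamma^{m/(m+2)}$ and $\sigma^2r\le64\log d$.

If $m\ge\log d$, then $h=1$ and $\sigma^2r\le128\Gamma$. In this case $\Gamma\le d+1$ gives

$$\Gamma\le e^2\,\Gamma^{m/(m+2)}.\tag{6}$$

In both cases $\mathbb E|\eta_0|^2=O_\alpha(\Gamma^{m/(m+2)}\log^2d)$. Truncating as in Appendix A.2 completes the simulation, and Proposition 1 gives the bound. ∎

### A.5 Proof of Theorem 4: Lower Bound

In this subsection $C$ denotes absolute constants. Put $\Gamma_0=dm/r^2$. We first prove, for a small absolute constant $c$, that

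$$\Lambda_2(r,s)\ge L:=c\,\Gamma_0^{m/(2m+4)}/\log d.\tag{7}$$

We may assume $L>1$. Then $1<\Gamma_0\le d/r$, and so

$$1<L^2\le\frac{c^2d}{r\log^2d}.\tag{8}$$

In particular $d$ is large and $r\le d/16$.

**A family of subspaces.** Write $\Pi_W$ for the orthogonal projection onto $W$. There are isometries $\Phi_1,\dots,\Phi_d:\mathbb R^r\to\mathbb R^d$ and an absolute constant $C_0$ such that

$$\sum_{i=1}^d\|\Phi_i^\top\Pi_W\|_{\rm op}^2\le C_0r\qquad\text{whenever }\dim W\le r,\tag{9}$$

$$\Big\|\sum_{i\in J}\Phi_i\Phi_i^\top\Big\|_{\rm op}\le C_0\Big(1+\frac{|J|(r+\log d)}d\Big)\qquad\text{for all }J\subseteq[d].\tag{10}$$

To see this, take independent standard Gaussian $d\times r$ matrices $G_i$ and set $\Phi_i=G_i(G_i^\top G_i)^{-1/2}$. For a standard Gaussian $d\times n$ matrix, each of the bounds $s_{\max}\le\sqrt d+\sqrt n+t$ and $s_{\min}\ge\sqrt d-\sqrt n-t$ fails with probability at most $e^{-t^2/2}$ [20].

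With probability tending to one, every $G_i$ has $s_{\min}\ge\sqrt d/2$, and hence $\Phi_i\Phi_i^\top\preceq4G_iG_i^\top/d$. For (10), apply the upper bound to the concatenation $(G_i)_{i\in J}$ with $t=2\sqrt{|J|\log d}$, and take a union bound over $J$.

For (9), consider the seminorm

$$\nu(O)=\Big(\sum_i\|O^\top G_i\|_{\rm op}^2\Big)^{1/2}$$

on $d\times r$ matrices. For fixed $O$ with $\|O\|_{\rm op}\le1$, it is a $1$-Lipschitz function of the Gaussian entries, with mean at most $C\sqrt{dr}$. It exceeds its mean by $3\sqrt{dr}$ with probability at most $e^{-9dr/2}$. The operator-norm unit ball has a $1/2$-net of size at most $5^{dr}$, and the supremum of $\nu$ on the ball is at most twice its maximum on the net. Thus $\sup\nu\le C\sqrt{dr}$ with probability tending to one, which gives (9).

**A volume bound.** Let $U$ be uniform on the shell $\{1/2\le|u|\le1\}\subset\mathbb R^r$. For an affine subspace $F$ of codimension $n\ge1$,

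$$\Pr\big(\operatorname{dist}(U,F)\le x\big)\le2\,(erx^2/n)^{n/2}.\tag{11}$$

Indeed, let $\omega_k$ be the volume of the $k$-dimensional unit ball. The probability is at most $2x^n\omega_n\omega_{r-n}/\omega_r$. The unit ball of $\mathbb R^r$ contains a product of balls of radii $\sqrt{n/r}$ and $\sqrt{1-n/r}$, so $\omega_n\omega_{r-n}/\omega_r\le(er/n)^{n/2}$.

**The task.** Set $h^2=8C_0L^2r/d$. By (8), $h\le1/16$. Let $\tilde U$ be $U$ rounded to a finite $h$-net of the shell. Assign centres $z(u)\in\mathbb R^d$ to the net points, at mutual distances greater than $2(L+1)$. With independent uniform $I\in[d]$ and $Y\in\{0,1\}$, put

$$X=z(\tilde U)+Y\Phi_I\tilde U.$$

Draw an independent uniform $I'\in[d]$. The rank-$r$ attack $(1-Y)\Phi_{I'}\tilde U$ makes the input independent of $Y$. So $T_r(1)=1/2$ for the 0–1 loss and the class of all classifiers.

Define $f(x)$ by finding the nearest centre $z(u)$ and returning $1$ exactly when

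$$|\Phi_i^\top(x-z(u))-u|\le h\quad\text{for some }i.$$

Perturbations of norm at most $L$ do not change the nearest centre.

Let $\Delta$ be the radius-$L$ ball of a subspace $W$ of dimension at most $s$. If $s=0$, let $\Delta$ be one vector of norm at most $L$, and let $W$ be its span.

If $Y=1$, an error requires $L\|\Phi_I^\top\Pi_W\|_{\rm op}>h$. By (9) and Markov's inequality, this has probability at most $1/8$.

If $Y=0$, an error requires one of the events

$$\mathcal E_i=\{\operatorname{dist}(U,\Phi_i^\top\Delta)\le2h\}.$$

The set $\Phi_i^\top\Delta$ lies in an affine subspace of codimension $m$, so (11) gives

$$\Pr(\mathcal E_i)\le2(CL^2/\Gamma_0)^{m/2}.\tag{12}$$

**Counting the relevant indices.** Let $k_i$ be the number of singular values of $\Phi_i^\top\Pi_W$ exceeding $1/(8L)$. On $\mathcal E_i$, the vector $U$ is within $1/8+2h\le1/4$ of a fixed linear subspace of dimension $k_i$. This is impossible if $k_i=0$. If $k_i<r/2$, then by (11) it has probability at most $2e^{-r/4}$.

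Take $k=1$ if $r<8\log d$, and $k=r/2$ otherwise. Let $J=\{i:k_i\ge k\}$. In either case $r/k\le8\log d$, and the events with $i\notin J$ have total probability at most $2/d$. By (10),

$$\frac{|J|\,k}{64L^2}\le\operatorname{tr}\Big(\Pi_W\sum_{i\in J}\Phi_i\Phi_i^\top\Big)\le C_0r\Big(1+\frac{2|J|\,r\log d}d\Big).$$

By (8), the last term can be absorbed into the left side when $c$ is small. This gives $|J|\le CL^2\log d$. With (12), the error probability for $Y=0$ is at most

$$CL^2\log d\,(CL^2/\Gamma_0)^{m/2}+2/d\le(Cc)^{m+2}+2/d\le1/8.$$

Thus $T_s(L)\le R_s(f,L)\le1/8<1/2-\alpha$, which proves (7).

**From $\Gamma_0$ to $\Gamma$.** Let $r'=\max(2s+2,\,2\lceil\log d\rceil)$. If $r\le r'$, then

$$\Gamma=1+\Gamma_0\,r/(s+1)\le C\log d\cdot\max(1,\Gamma_0).$$

The theorem then follows from (7) and $\Lambda_2\ge1$.

If $r>r'$, use $\Lambda_2(r,s)\ge\Lambda_2(r',s)$ and the case just proved. The value of $\Gamma$ for $(r',s)$ is at least half its value for $(r,s)$, and $r'-s\ge\log d$. Applying (6) to $(r',s)$ gives

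$$\Lambda_2(r,s)\ge c'\sqrt\Gamma/(\log d)^{3/2},$$

which implies the stated bound. ∎

### A.6 Proof of Proposition 2

**Part 1.** Fix $\delta$ and let $w=t\delta$, where $t$ is uniform on $[-\epsilon/(2\alpha),\epsilon/(2\alpha)]$. Then $\operatorname{TV}(w,w+\tau\delta)\le\alpha$ for all $|\tau|\le\epsilon$. For $f\in\mathcal F$, the ensemble $\pi=f(\cdot+w)$ therefore satisfies

$$\mathbb E\sup_{|\tau|\le\epsilon}\ell_\pi(X+\tau\delta,Y)\le\mathbb E\,\ell_f(X+w,Y)+\alpha.$$

Take the infimum over $f$ and then the supremum over $\delta$.

**Part 2.** The construction in Appendix A.2 uses $Z$ only as a conditioning variable, so it can be run inside the given $k$-dimensional space. As in Appendix A.1, (2) and shift-closure give $\operatorname{val}(v)\le\operatorname{val}(w)+\alpha$.

**Part 3.** Rescale so that $\epsilon=1$. The smoothness constant becomes $\beta'=\beta\epsilon^2$. Put $h^2=\alpha/(2+2\beta')$.

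Run the construction of Appendix A.2 with $r=1$, $s=0$ and no Gaussian term. Take $A$ uniform on $[-2,2]$ and accept when $|A-u|\le h$, so that $\kappa=h/2$. At cost $\alpha/4$ we have $w=v+e+S$, where $S$ is independent of $(Z,v)$, $|e|\le h$, and $\mathbb E[e\mid Z,v,S]=0$.

By Taylor's theorem, deleting $e$ changes each expected loss by at most $\beta'h^2/2\le\alpha/4$. Shift-closure then gives $\inf_f\mathbb E\,\ell_f(X+w,Y)\ge\operatorname{val}(v)-\alpha/2$.

Finally, $\mathbb E|w|^2\le4N=O_\alpha(1/h)$. Truncating $w$ at a suitable level $O_\alpha((1+\beta')^{1/4})$ costs at most $\alpha/2$. ∎
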